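\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{hyp}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\bpf}[1][]{\noindent{\sc Proof#1}: }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\x}{\mathcal X}
\newcommand{\y}{\mathcal Y}
\newcommand{\h}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Combining Operator-valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much harder it is to learn with a combination of operator-valued kernels than with each kernel alone. For scalar kernels and the least squares loss, the minimax cumulative error is subadditive up to a constant, and it agrees with the batch rate up to logarithms. We show that both facts fail for non-separable kernels. We then determine by how much, up to logarithmic factors, for every learning curve and every decay of the eigenvalues of $K(x,x)$. One law governs both failures. With $d$ outputs, a cumulative error $\ph(T)$ can grow to $d\,\ph(T/d^2)$ and no further. Under the usual bounded trace assumption, $T^a$ can grow to $T^{(1-a)/(3-4a)}$ and no further. If the kernels are only bounded, two kernels with error $O(\log T)$ can have an average with error of order $\sqrt T$. The lower bounds hold for all algorithms, and for kernels that do not depend on the horizon.
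\end{abstract}

\section{Introduction}

This paper is about least squares learning of a function $f:\x\to\y$ whose values lie in a Hilbert space. Kernel methods for this task use a kernel $K(x,x')$ that is an operator on $\y$ and describes how the outputs depend on one another \citep{micchelli05}. A good kernel is seldom known in advance, so one takes several candidates and learns with a combination of them \citep{kadri12}.

\citet{audiffren13} brought this approach to the online setting. Their algorithms accept any bounded kernel, including kernels that are not \emph{separable}, that is, not of the form $k(x,x')J$. They bounded the cumulative error of their single kernel algorithm, ONORMA, and left open a bound for the multiple kernel algorithm, MONORMA. Behind that question lies one that concerns every algorithm: \emph{if each candidate kernel can be learned at a given rate, at what rate can their combination be learned?}

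For scalar kernels the answer is well understood. The cumulative error is controlled by a log-determinant \citep{vovk01,azoury01,zhdanov13}, which is subadditive in the kernel \citep{krause11} and is within a logarithm of the effective dimension that governs batch learning \citep{jezequel19}. For operator-valued kernels, optimal batch rates are known for capacity classes under a trace assumption \citep{caponnetto07} and for the kernels $k(x,x')I$ \citep{li24}. \citet{chowdhury21} give log-determinant bounds for matrix-valued kernels, including sums of separable ones, and \citet{wang26} bound sums of operator norms of posterior covariances for separable kernels. \citet{raman24} study online learning of linear operators and separate it from uniform convergence. Log-determinants can be far larger than the minimax error when $\y$ is large, so these results do not compare the difficulty of a combination with that of its components. We know of no earlier work that does. The contributions of this paper are the following:
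\begin{itemize}
\item we bound the online error of a combination in terms of the learning curves of its components, and the batch curves are enough for this (Theorem~\ref{th upper});
\item we show that the bound is attained up to logarithms, both by an average of two kernels and by the gap between online and batch learning with one kernel (Theorem~\ref{th lower});
\item we deduce the exact change in the exponent of the rate, and show that exponents are always preserved exactly when the assumed eigenvalue decay of $K(x,x)$ is faster than every power (Corollary~\ref{cor rates});
\item we show, for every continuous bounded kernel, that combining it with an equally easy copy of itself can cost exactly as much as observing one output coordinate per round (Theorem~\ref{th frame}).
\end{itemize}

\section{Overview of the problem}

We first fix the notation and define the two measures of difficulty that we compare.

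\textbf{Notation.} Let $\y$ be a real separable Hilbert space. Norms of operators are operator norms, $\preceq$ is the positive semidefinite order, and $\|h\|_A^2=\ip{h}{Ah}$. The horizon is $T$, and $L=1+\log(1+2T)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\begin{definition}
An operator-valued kernel is a map $K(x,x')=\Phi_x\Phi_{x'}^*$, where the $\Phi_x$ are bounded operators from a Hilbert space $\h$ to $\y$. Its unit ball is $\F(K)=\{x\mapsto\Phi_xw:\|w\|\le1\}$.
\end{definition}
The set $\F(K)$ is the unit ball of the reproducing kernel Hilbert space of $K$, so it does not depend on the choice of the feature map $\Phi$.

\textbf{Online learning.} At round $t$ the learner sees $x_t$, predicts $\hat y_t\in\y$, and then sees $y_t$, with $\|y_t\|\le1$. We set
\[
V_T(K)=1+\inf_{\rm learner}\ \sup_{(x_t,y_t)}\Big[\sum_{t=1}^T\E\|\hat y_t-y_t\|^2-\inf_{f\in\F(K)}\sum_{t=1}^T\|f(x_t)-y_t\|^2\Big].
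\]

\textbf{Batch learning.} The learner receives $T-1$ independent examples from a distribution $P$ with $\|y\|\le1$ and returns any predictor $\hat f$. With $R(f)=\E_P\|f(x)-y\|^2$, we set
\[
B_T(K)=1+T\inf_{\rm learner}\ \sup_P\Big[\E R(\hat f)-\inf_{f\in\F(K)}R(f)\Big].
\]
The factor $T$ puts both quantities on the same scale, and the added $1$ avoids a separate treatment of negligible kernels. Taking $y=0$ shows that $V_T,B_T\ge1$. Kernels are assumed measurable. Our lower bounds use only finitely supported distributions.

\textbf{Combinations.} MONORMA searches among the kernels $\sum_j\delta^jK^j$ with $\delta^j>0$ and $\sum_j(\delta^j)^r\le1$. All their unit balls lie in $\F(\sum_jK^j)$. For two kernels and $r\ge1$, the average $\frac12(K^1+K^2)$ is one of them. We therefore prove upper bounds for the sum and lower bounds for the average. Both $V_T$ and $B_T$ grow with $\F(K)$. If $\Phi^1,\Phi^2$ act on the same space, then
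\begin{equation}\label{eq cancel}
\big(x\mapsto\tfrac12(\Phi^1_x\pm\Phi^2_x)w\big)\in\F\big(\tfrac12(K^1+K^2)\big)\qquad\text{for }\|w\|\le1,
\end{equation}
as one sees by applying the feature map $(\Phi^1_x,\Phi^2_x)/\sqrt2$ to $(w,\pm w)/\sqrt2$.

Inclusion \eqref{eq cancel} is the source of the difficulty. A kernel can be easy because each example reveals many coordinates of $w$ at once. A second kernel can cancel all of these coordinates but one. Section~\ref{sect one} computes $V_T$ and $B_T$ for one kernel, Section~\ref{sect many} measures the effect of the cancellation, and Section~\ref{sect ex} gives examples.

\section{One kernel}\label{sect one}

For inputs $x_1,\dots,x_T$ and $\lambda>0$, write $\Phi_t=\Phi_{x_t}$ and $A_t=\lambda I+\sum_{s\le t}\Phi_s^*\Phi_s$. All our online upper bounds are attained by clipped ridge regression.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\ \ Clipped online ridge regression\\
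\hline
\textbf{Input:} $\lambda>0$.\quad\textbf{Initialization:} $w_0=0$.\\
\textbf{At time $t$:}\\
\quad 1. Predict the projection $\hat y_t$ of $\Phi_tw_{t-1}$ on the unit ball of $\y$.\\
\quad 2. Receive $y_t$ and set $g_t=y_t-\Phi_tw_{t-1}$.\\
\quad 3. Set $w_t=w_{t-1}+A_t^{-1}\Phi_t^*g_t$.\\
\hline
\end{tabular}
\end{center}

\textbf{Cumulative Error Bound.} With suprema over $x_1,\dots,x_T$, define
\[
\Gamma_T(\lambda)=\sup\sum_{t=1}^T\|\Phi_tA_t^{-1}\Phi_t^*\|,\qquad
N_T(\lambda)=\sup\sum_{t=1}^T\|\Phi_tA_T^{-1}\Phi_t^*\|,
\]
\[
v_T(K)=\inf_{\lambda\ge1}\{\lambda+\Gamma_T(\lambda)\},\qquad
b_T(K)=\inf_{\lambda\ge1}\{\lambda+N_T(\lambda)\}.
\]
We call the summands \emph{leverages}. They are norms of diagonal blocks of $G(G+\lambda I)^{-1}$ for a block Gram matrix $G$. Hence they depend only on $K$, lie in $[0,1]$, and decrease with $\lambda$. Clearly $b_T\le v_T$. We will often use
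\begin{equation}\label{eq var}
\|\Phi A^{-1}\Phi^*\|=\sup_{h\ne0}\ \|\Phi h\|^2/\|h\|_A^2 .
\end{equation}

\begin{hyp}\label{hyp bounded}
$\|K(x,x)\|\le1$ for all $x\in\x$.
\end{hyp}

\begin{theorem}\label{th formula}
Under Hypothesis~\ref{hyp bounded}, $V_T(K)\asymp v_T(K)$ and $B_T(K)\asymp b_T(K)$. In particular $B_T(K)\lesssim V_T(K)\lesssim\sqrt T$.
\end{theorem}

This theorem is our basic tool. Its last claim follows from $\Gamma_T(\lambda)\le T/\lambda$, and the rest from the next two propositions. Their upper bounds are standard arguments with operator norms in place of scalars: the ridge identity \citep{azoury01,zhdanov13} and leave-one-out stability \citep{koren15}. The batch lower bound combines leverage score sampling \citep{alaoui15} with a hypercube argument in the manner of Assouad.

\begin{proposition}\label{prop online}
(i) For every kernel, $V_T(K)\le4v_T(K)$.

\noindent(ii) Under Hypothesis~\ref{hyp bounded}, if $\Gamma_T(\lambda)>\lambda\ge1$, then $V_T(K)>\lambda/100$. Consequently $v_T(K)\le200V_T(K)$.
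\end{proposition}

\bpf Let $H_t=\Phi_tA_t^{-1}\Phi_t^*$. Expanding step 3 gives, for every $w$,
\[
\|w_t-w\|_{A_t}^2=\|w_{t-1}-w\|^2_{A_{t-1}}+\|y_t-\Phi_tw\|^2-\|g_t\|^2+\ip{g_t}{H_tg_t}.
\]
Summing over $t$,
\begin{equation}\label{eq ridge}
\sum_t\big(\|g_t\|^2-\ip{g_t}{H_tg_t}\big)=\sum_t\|y_t-\Phi_tw\|^2+\lambda\|w\|^2-\|w_T-w\|^2_{A_T}.
\end{equation}
(i) Since $\|\hat y_t-y_t\|^2\le\min(\|g_t\|^2,4)$, we have $\|\hat y_t-y_t\|^2\le(1-\|H_t\|)\|g_t\|^2+4\|H_t\|$. By \eqref{eq ridge}, $V_T\le1+\lambda+4\Gamma_T(\lambda)$.

(ii) Choose inputs and unit vectors $u_t$ such that the numbers $q_t=\ip{u_t}{H_tu_t}$ have sum $Q\ge\lambda$. Put $\eta=\frac18\sqrt{\lambda/Q}\le\frac18$. With independent uniform signs $\ep_t$, generate the outputs together with the iterates of Algorithm~1 by
\[
y_t=\Phi_tw_{t-1}+g_t,\qquad g_t=\eta\,\ep_tu_t\,\mathbf 1\{\|w_{t-1}\|\le1/4\}.
\]
Then $w_t$ is a martingale, and $\|w_t-w_{t-1}\|^2\le\eta^2q_t/\lambda\le1/64$. So $\|w_t\|\le3/8$ and $\|y_t\|\le1/2$ always, and $\E\|w_T\|^2\le\eta^2Q/\lambda=1/64$. The martingale stays constant once its norm exceeds $1/4$, so by Markov's inequality this happens with probability at most $1/4$.

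No learner can predict $\ep_t$, so every learner has expected loss at least $\E\sum_t\|g_t\|^2$. By \eqref{eq ridge} with $w=w_T$, its expected excess loss over $w_T$ is at least
\[
\E\sum_t\ip{g_t}{H_tg_t}\ge\tfrac34\eta^2Q=3\lambda/256>\lambda/100 .
\]
For $\lambda=100V_T$ we must therefore have $\Gamma_T(\lambda)\le\lambda$, which gives the last claim. \epf

\begin{proposition}\label{prop batch}
Assume Hypothesis~\ref{hyp bounded}, and let $c_0=2^{-16}$.

\noindent(i) $B_T(K)\le16b_T(K)$.

\noindent(ii) For all $t,T\ge1$, the integer $n=\lceil B_t(K)/c_0\rceil$ satisfies $N_T(nT/t)\le n$. Taking $t=T$ gives $b_T(K)\le4B_T(K)/c_0$.
\end{proposition}

\bpf (i) Take $T$ independent examples and let $\ell_i(w)=\|\Phi_iw-y_i\|^2$. Let $\hat w$ minimize $F=\sum_i\ell_i+\lambda\|\cdot\|^2$ on the unit ball, and let $\hat w_i$ minimize $F-\ell_i$ there. Put $\Delta_i=\ell_i(\hat w_i)-\ell_i(\hat w)$. Optimality gives
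\[
\|\hat w_i-\hat w\|^2_{A_T}\le F(\hat w_i)-F(\hat w)\le\Delta_i\le4\|\Phi_i(\hat w_i-\hat w)\|.
\]
By \eqref{eq var}, $\Delta_i\le16\|\Phi_iA_T^{-1}\Phi_i^*\|$. By exchangeability, for $\|w\|\le1$,
\[
T\,\E R(\hat w_T)=\E\sum_i\ell_i(\hat w_i)\le\E F(\hat w)+16N_T(\lambda)\le TR(w)+\lambda+16N_T(\lambda).
\]

(ii) Let $n$ be any positive integer and $\mu=nT/t$, and suppose that $N_T(\mu)>n$. It is enough to show that $B_t>c_0n$.

\noindent\textit{Reduction to $n$ inputs.} Choose inputs and unit vectors $u_s$ such that, with $A=\mu I+\sum_{s\le T}\Phi_s^*\Phi_s$, the numbers $q_s=\ip{u_s}{\Phi_sA^{-1}\Phi_s^*u_s}\le1/\mu$ have sum $Q\ge n$. Draw $n$ indices independently with probabilities $q_s/Q$. From now on the subscript $i$ refers to the $i$-th draw. Set
\[
p_i=\frac{Q}{nq_i}\ge\mu,\quad W=\sum_ip_i,\quad\hat A=\mu I+\sum_ip_i\Phi_i^*\Phi_i,\quad l_i=p_i\|\Phi_i\hat A^{-1}\Phi_i^*\|\le1.
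\]
Then $\E W\le T$ and $\E\hat A\preceq A$. Condition on the $i$-th draw and use \eqref{eq var} with $h=A^{-1}\Phi_i^*u_i$. We have $\|\Phi_ih\|\ge q_i$, and $\|h\|^2_{\hat A}-p_i\|\Phi_ih\|^2$ has conditional mean at most $\|h\|_A^2=q_i$. By Jensen's inequality the conditional mean of $l_i$ is at least
\[
\frac{p_iq_i^2}{p_iq_i^2+q_i}=\frac Q{Q+n}\ge\frac12 .
\]
As $W>4T$ has probability at most $1/4$, some outcome has $W\le4T$ and $\sum_il_i\ge n/4$. Fix it, and put $\pi_i=p_it/W$ and $\tilde A=nI+\sum_i\pi_i\Phi_i^*\Phi_i$. Since $t/W\ge n/(4\mu)$, we have $\pi_i\ge1/4$ and $\tilde A\preceq4(t/W)\hat A$. Thus $\sum_i\pi_i\|\Phi_i\tilde A^{-1}\Phi_i^*\|\ge n/16$, and there are unit vectors $e_i$ with
\begin{equation}\label{eq design}
\sum_i\pi_i\ip{e_i}{\Phi_i\tilde A^{-1}\Phi_i^*e_i}\ge n/32 .
\end{equation}

\noindent\textit{Hard distributions.} Let $\eta=1/32$ and $\theta_i=\eta/\sqrt{\pi_i}\le1/16$. Let $\ep$ be uniform on $\{\pm1\}^n$. An example is obtained by drawing $i$ with probability $\pi_i/t$ and returning $(x_i,\zeta e_i)$, where $\zeta=\pm1$ has mean $\ep_i\theta_i$. We also reveal $i$, which can only help the learner. For every $f$,
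\begin{equation}\label{eq risk}
t(R(f)-1)=\sum_i\pi_i\big(\|f(x_i)\|^2-2\ep_i\theta_i\ip{e_i}{f(x_i)}\big).
\end{equation}
Let $\xi=\sum_i\pi_i\ep_i\theta_i\Phi_i^*e_i$ and $w=\tilde A^{-1}\xi$. By Cauchy--Schwarz, $\|w\|^2_{\tilde A}=\ip\xi w\le\eta\sqrt n\|w\|_{\tilde A}$, so $\|w\|\le\eta$. At this $w$, \eqref{eq risk} is at most $-\ip{\xi}{\tilde A^{-1}\xi}$, whose mean is at most $-\eta^2n/32$ by \eqref{eq design}.

Let $Z_i$ be the sum of the signs $\zeta$ observed with index $i$. The posterior mean of $\ep_i$ is $m_i=\tanh(Z_i\operatorname{artanh}\theta_i)$, so
\[
\E m_i^2\le4\theta_i^2\,\E Z_i^2\le4\theta_i^2(\pi_i+\pi_i^2\theta_i^2)\le8\eta^2 .
\]
For any learner, the mean of \eqref{eq risk} is therefore at least $-\sum_i\pi_i\theta_i^2\E m_i^2\ge-8\eta^4n$. Hence $B_t\ge\eta^2n(1/32-8\eta^2)>c_0n$. \epf

The lower bounds in our constructions come from the following test. Its two cases are the triangular and diagonal patterns that distinguish the eluder dimension from the star number \citep{li22}, and chain length from non-redundancy \citep{brakensiek25}.

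\begin{proposition}\label{prop test}
Let $n\le\sqrt T$. Let inputs $z_1,\dots,z_n$ and unit vectors $h_1,\dots,h_n$ satisfy $\rho_i:=\|\Phi_{z_i}h_i\|^2\ge n^2/(2T)$. If $\Phi_{z_j}h_i=0$ for $j<i$, then $v_T(K)\ge n/4$. If this holds for all $j\ne i$, then $b_T(K)\ge n/4$.
\end{proposition}

\bpf Present $z_1,\dots,z_n$ in order, in runs of lengths $T_i\ge T/(2n)$ that sum to $T$. By \eqref{eq var} with $h_i$, each relevant leverage in run $i$ is at least $\rho_i/(\lambda+T_i\rho_i)$. As $T_i\rho_i\ge n/4$, the leverages sum to at least $n/2$ whenever $\lambda\le n/4$. \epf

\textbf{Complexity analysis.} If $\dim\y=d$, round $t$ of Algorithm~1 takes $O(t^2d^3)$ operations with a block Cholesky update of the Gram matrix. This is more than ONORMA needs. Our subject is the attainable error, and the lower bounds hold whatever the running time.

\section{Multiple kernels}\label{sect many}

The price of a combination depends on two things: the spectrum of the operators $K(x,x)$, and the rate at which the components can be learned.

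\begin{hyp}\label{hyp spectrum}
A sequence $1=\sigma_1\ge\sigma_2\ge\dots\ge0$ is given. For each $x$ there is an orthonormal basis $(e_k)$ of $\y$, which may depend on $x$, with $K(x,x)\preceq\sum_k\sigma_ke_ke_k^*$.
\end{hyp}

\begin{hyp}\label{hyp curve}
The function $\ph$ on the positive integers is nondecreasing, $\ph(t)/\sqrt t$ is nonincreasing, and $\ph(1)=1$.
\end{hyp}

For compact $K(x,x)$, Hypothesis~\ref{hyp spectrum} says that the $k$-th eigenvalue is at most $\sigma_k$. It holds with $\sigma_k=\mathbf 1\{k\le d\}$ for bounded kernels with $d$ outputs, and with $\sigma_k=1/k$ when $\tr K(x,x)\le1$. For $\sigma_k\equiv1$ it is Hypothesis~\ref{hyp bounded}. Hypothesis~\ref{hyp curve} describes a \emph{learning curve}, such as $t^a$ with $0\le a\le1/2$. Define an effective output dimension at time $t$ by
\[
D(t)=\sup\Big\{k\min\Big(1,\frac{t\sigma_k}{\ph(t)^2}\Big)\ :\ k\ge1,\ t\sigma_k\ge\ph(t)\Big\}\in[1,\infty],
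\]
and set
\begin{equation}\label{eq law}
\ph^\sigma(T)=\max_{1\le t\le T}\ \ph(t)\min\big\{\sqrt{T/t},\ D(t)\big\}.
\end{equation}
Note that $\ph^\sigma(T)\ge\ph(T)$. The next two theorems are the main result: up to logarithms, the worst effect of combining kernels is to turn $\ph$ into $\ph^\sigma$. The same is true of passing from batch to online learning.

\begin{theorem}\label{th upper}
Let $K^1,\dots,K^m$ satisfy Hypothesis~\ref{hyp spectrum}, where $m\ge1$, and let $\ph$ satisfy Hypothesis~\ref{hyp curve}. If $B_t(K^j)\le M\ph(t)$ for all $j$ and all $t\le T$, then
\[
V_T(K^1+\dots+K^m)\lesssim mML^2\,\ph^\sigma(T).
\]
\end{theorem}

Since $B_t\lesssim V_t$, the conclusion also holds when $V_t(K^j)\le M\ph(t)$.

\begin{theorem}\label{th lower}
Let $\sigma$ and $\ph$ be as in Hypotheses~\ref{hyp spectrum} and~\ref{hyp curve}, and let $\dim\y=\#\{k:\sigma_k>0\}$. There are kernels $K^1,K^2,K^3$ on a countable set that satisfy Hypothesis~\ref{hyp spectrum} and, for every $T$,
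\begin{align*}
V_T(K^1),\,V_T(K^2)&\lesssim L^2\ph(T), & B_T\big(\tfrac12(K^1+K^2)\big)&\gtrsim\ph^\sigma(T),\\
B_T(K^3)&\lesssim L^2\ph(T), & V_T(K^3)&\gtrsim\ph^\sigma(T).
\end{align*}
\end{theorem}

In the first line the components are easy even online, and their average is hard even with independent examples.

\begin{corollary}\label{cor rates}
(i) If $\sigma_k=\mathbf 1\{k\le d\}$ and $T\ge d^2$, then $\ph^\sigma(T)\asymp d\,\ph(\lfloor T/d^2\rfloor)$.

\noindent(ii) If $\sigma_k\equiv1$, then $\ph^\sigma(T)=\sqrt T$ for every $\ph$.

\noindent(iii) If $\sigma_k=k^{-1/p}$ with $p>0$, and $\ph(t)=t^a$, then $\ph^\sigma(T)\asymp T^{a^*}$, where
\[
a^*=\frac{\beta}{1-2a+2\beta},\qquad\beta=p(1-2a)+a\max(1,p).
\]
For $p=1$ this is $a^*=(1-a)/(3-4a)$.

\noindent(iv) We have $\ph^\sigma(T)=\ph(T)T^{o(1)}$ for every $\ph$ if and only if $\sigma_k=O(k^{-q})$ for every $q$.
\end{corollary}

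For $\sigma_k=1/k$, the kernels built for Theorem~\ref{th lower} have $\tr K(x,x)\le2$. So under a trace bound a polylogarithmic error can become $T^{1/3}$, the rate $T^{1/3}$ can become $T^{2/5}$, and these exponents are the worst possible.

There is also an answer for each individual kernel. Define a scalar kernel on pairs of an input and a unit vector by
\[
K^\flat\big((x,u),(x',u')\big)=\ip{u}{K(x,x')u'} .
\]
This is the usual device of moving the task index into the input \citep{evgeniou05}. Learning with $K^\flat$ means predicting and observing just one coordinate $\ip{u_t}{y_t}$ per round. For a family $U=(U_x)$ of orthogonal operators on $\y$, let $K^U(x,x')=U_xK(x,x')U_{x'}^*$. A learner can undo $U_x$, so $V_T(K^U)=V_T(K)$.

\begin{theorem}\label{th frame}
Under Hypothesis~\ref{hyp bounded}, $V_T(\frac12(K+K^U))\lesssim V_T(K^\flat)$ for every $U$. Suppose also that $\x$ is a metric space without isolated points, and that $(x,x')\mapsto\ip u{K(x,x')u'}$ is continuous for all $u,u'$. Then there is one $U$ such that, for every $T$,
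\[
V_T\big(\tfrac12(K+K^U)\big)\asymp V_T(K^\flat).
\]
\end{theorem}

The proofs go through a third complexity. For inputs $x_t$ and unit vectors $u_t$, put $\psi_t=\Phi_t^*u_t$, and let
\[
\Lambda_T(\lambda)=\sup_{(x_t,u_t)}\log\det\Big(I+\frac1\lambda\sum_{t=1}^T\psi_t\psi_t^*\Big),\qquad s_T(K)=\inf_{\lambda\ge1}\{\lambda+\Lambda_T(\lambda)\}.
\]
Proposition~\ref{prop scalar} shows that $s_T$ is a subadditive upper bound on $v_T$. Proposition~\ref{prop key}, the main step, bounds it in terms of the batch leverages.

\begin{proposition}\label{prop scalar}
(i) For every kernel, $v_T(K)\le s_T(K)$.

\noindent(ii) $s_T(\sum_jK^j)\le\sum_js_T(K^j)$.

\noindent(iii) Under Hypothesis~\ref{hyp bounded}, $v_T(K^\flat)\le s_T(K)\le2v_T(K^\flat)$ and $s_T(K)\le2\sqrt T$.
\end{proposition}

\bpf Let $l_t=\ip{\psi_t}{(\lambda I+\sum_{s\le t}\psi_s\psi_s^*)^{-1}\psi_t}$. These are the online leverages of $K^\flat$. By the determinant lemma, the log-determinant equals $-\sum_t\log(1-l_t)\ge\sum_tl_t$. Since $\psi_s\psi_s^*\preceq\Phi_s^*\Phi_s$, we have $l_t\ge\ip{u_t}{\Phi_tA_t^{-1}\Phi_t^*u_t}$. Taking the supremum over the $u_t$ proves (i).

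Under Hypothesis~\ref{hyp bounded} and for $\lambda\ge1$ we have $l_t\le1/2$, so $-\log(1-l_t)\le2l_t$. Also $\Lambda_T(\lambda)\le T/\lambda$. This proves (iii).

The log-determinant is also $\log\det(I+G/\lambda)$, where $G_{st}=\ip{u_s}{K(x_s,x_t)u_t}$ is additive in $K$. For positive semidefinite matrices, $\det(I+G+G')\le\det(I+G)\det(I+G')$. Given a parameter $\lambda_j$ for each $K^j$, use $\max_j\lambda_j$ for the sum to obtain (ii). \epf

\begin{proposition}\label{prop key}
Assume Hypothesis~\ref{hyp spectrum}, and suppose that $n=\lfloor s_T(K)/(3L)\rfloor\ge1$. For every $\mu>0$ and every integer $\nu\ge1$,
\begin{equation}\label{eq key}
n\le2N_T(\mu)\Big(\frac\mu n+\nu+\frac{2T}{n^2}\sum_{k=\nu+1}^{\nu+n}\sigma_k\Big).
\end{equation}
\end{proposition}

\bpf Let $\lambda=s_T/3\ge nL$. Then $\Lambda_T(\lambda)\ge s_T-\lambda=2\lambda$, so some sequence $(x_t,u_t)$ has log-determinant at least $\lambda$. Let $\Pi_t$ project on the first $\nu$ vectors of the basis that Hypothesis~\ref{hyp spectrum} gives at $x_t$ (on all of $\y$ if $\dim\y\le\nu$). Define
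\[
S=\sum_{t=1}^T\Big(\psi_t\psi_t^*+\frac1\nu\Phi_t^*\Pi_t\Phi_t\Big),\qquad E=\tr S(S+\lambda I)^{-1},\qquad Z=\lambda S(S+\lambda I)^{-2}.
\]
The operator $S$ has finite rank and norm at most $2T$. For $0\le z\le2T$ we have $\log(1+z)\le\frac z{1+z}(1+\log(1+z))\le\frac{Lz}{1+z}$. Therefore
\[
E\ge\log\det(I+S/\lambda)/L\ge n .
\]
Moreover $0\preceq Z\preceq I$, $\tr Z\le E$ and $\tr(SZ)\le\lambda E$.

Let $A=\mu I+\sum_t\Phi_t^*\Phi_t$. Cauchy--Schwarz for the Hilbert--Schmidt operators $A^{-1/2}S^{1/2}$ and $A^{1/2}(S+\lambda I)^{-1}S^{1/2}$ gives
\begin{equation}\label{eq cs}
E^2\le\tr(SA^{-1})\,\tr(AZ)/\lambda .
\end{equation}
Each of the two terms of $S$ at round $t$ contributes at most $\|\Phi_tA^{-1}\Phi_t^*\|$ to the first trace. So $\tr(SA^{-1})\le2N_T(\mu)$.

For the second trace we use
\[
A\preceq\mu I+\nu S+\sum_t\Phi_t^*(I-\Pi_t)\Phi_t .
\]
By Hypothesis~\ref{hyp spectrum}, $\Phi_t=(\sum_k\sqrt{\sigma_k}\,e_ke_k^*)C_t$ for a contraction $C_t$. The numbers $z_k=\ip{e_k}{C_tZC_t^*e_k}$ lie in $[0,1]$ and sum to at most $E$. Since $\sigma$ is nonincreasing and $n\le\lceil E\rceil\le2E$,
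\[
\tr\big(\Phi_t^*(I-\Pi_t)\Phi_tZ\big)=\sum_{k>\nu}\sigma_kz_k\le\sum_{k=\nu+1}^{\nu+\lceil E\rceil}\sigma_k\le\frac{2E}n\sum_{k=\nu+1}^{\nu+n}\sigma_k .
\]
Hence $\tr(AZ)\le E\big(\mu+\nu\lambda+\frac{2T}n\sum_{k=\nu+1}^{\nu+n}\sigma_k\big)$. Insert both bounds in \eqref{eq cs}, divide by $E$, and use $E\ge n$ and $\lambda\ge n$. \epf

\bpf[ of Theorem~\ref{th upper}] By Propositions~\ref{prop online}(i) and~\ref{prop scalar}, $V_T(\sum_jK^j)\le4\sum_js_T(K^j)$. Fix $K=K^j$, and put $n=\lfloor s_T(K)/(3L)\rfloor\le\sqrt T$ and $M'=2M/c_0$. Note that $M\ge1$. Since $s_T(K)\le3L(n+1)$, it is enough to prove that
\[
n\le(12M'+L)\ph^\sigma(T).
\]
We may assume that $n>12M'\ph^\sigma(T)$.

We first choose the time $t$ at which to use the batch assumption. The function $\omega(t)=\ph(t)\sqrt{T/t}$ is nonincreasing. It satisfies $\omega(1)=\sqrt T\ge n$, $\omega(T)\le\ph^\sigma(T)$ and $\omega(t)\ge\omega(t-1)/\sqrt2$. Let $t$ be the least integer with $\omega(t)\le n/(8M')$. Then $2\le t\le T$ and $\omega(t)>n/(12M')>\ph^\sigma(T)$. Write $\ph=\ph(t)$ and $D=D(t)$. By \eqref{eq law} and the choice of $t$,
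\begin{equation}\label{eq choice}
\ph D\le\ph^\sigma(T),\qquad\frac T{n^2}\le\frac t{64M'^2\ph^2}.
\end{equation}

Let $n_0=\lceil B_t(K)/c_0\rceil\le M'\ph$. Apply \eqref{eq key} with $\mu=n_0T/t$ and $\nu=\lfloor D\rfloor$. Proposition~\ref{prop batch}(ii) gives $N_T(\mu)\le n_0$, so by \eqref{eq choice}
\[
n\le\frac n{32}+2M'\ph D+\frac1{16}\sum_{k=\nu+1}^{\nu+n}\frac{t\sigma_k}{\ph}.
\]
Let $k>\nu$, so that $k>D$. Either $t\sigma_k<\ph$, or the definition of $D$ forces $t\sigma_k/\ph^2\le D/k$. In both cases $t\sigma_k/\ph\le1+\ph D/k$. The last sum is thus at most $n+L\ph D$. We obtain $n\le\frac3{32}n+(2M'+L/16)\ph D$, and \eqref{eq choice} completes the proof. \epf

\bpf[ of Theorem~\ref{th lower}] \textit{Construction.} We build one piece for each $t\in\{1,2,4,\dots\}$. Let $k_t$ attain the supremum in $D(t)$. If $D(t)=\infty$, then $t\sigma_k\ge\ph(t)$ for all $k$, and we take $k_t=\infty$ with $\sigma_\infty=\lim_k\sigma_k$. Set
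\[
\rho_t=\ph(t)^2/t\le1,\qquad\tau_t=\min(\rho_t,\sigma_{k_t}),\qquad\gamma_t=\lfloor\ph(t)\tau_t/\rho_t\rfloor .
\]
Since $\tau_t\ge\ph(t)/t$, we have $\gamma_t\ge1$. It follows that
\begin{equation}\label{eq piece}
\gamma_t\rho_t/\tau_t\le\ph(t),\qquad\gamma_tk_t\ge\ph(t)D(t)/2 .
\end{equation}
Let $\x$ be the set of triples $(t,g,i)$ with $1\le g\le\gamma_t$ and $1\le i\le k_t$. The triples that share $(t,g)$ form a \emph{group}. Let $\h=\ell^2(\x)$, and fix an orthonormal basis $(e_j)$ of $\y$. For $x=(t,g,i)$ define
\begin{align*}
\Phi^0_xw&=\sqrt{\rho_t}\,w_{t,g,i}\,e_i, &
\Phi^1_xw&=\Phi^0_xw+\sqrt{\tau_t}\sum_{j\ne i}w_{t,g,j}\,e_j,\\
\Phi^3_xw&=\Phi^0_xw+\sqrt{\tau_t}\sum_{j<i}w_{t,g,j}\,e_j, &
\Phi^2_xw&=\Phi^0_xw-\sqrt{\tau_t}\sum_{j\ne i}w_{t,g,j}\,e_j,
\end{align*}
and let $K^0,\dots,K^3$ be the corresponding kernels. Each operator $K(x,x)$ is diagonal. It has one entry $\rho_t\le\sigma_1$ and at most $k_t-1$ other nonzero entries, all equal to $\tau_t\le\sigma_{k_t}$. So Hypothesis~\ref{hyp spectrum} holds.

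\noindent\textit{Upper bounds.} Take any $T$ inputs and $\lambda=\ph(T)$. A round in a piece $t>T$ has leverage at most $\rho_t/\lambda\le\ph(T)/T$. These rounds contribute at most $\ph(T)$ in total.

Now fix a group in a piece $t\le T$. For $K^1$ and $K^2$, every input of the group has $\Phi_x^*\Phi_x$ between $\tau_t$ and $\rho_t$ times the projection on the coordinates of the group. By \eqref{eq var}, the online leverage at the $r$-th visit to the group is at most $\rho_t/(r\tau_t)$. For $K^3$, list the visits to the group by decreasing $i$. The first $r$ visits in this list all put weight at least $\tau_t$ on every coordinate that the $r$-th one uses. So the batch leverage of the $r$-th one is at most $\rho_t/(r\tau_t)$.

In both cases the group contributes at most $L\rho_t/\tau_t$, and by \eqref{eq piece} the piece contributes at most $L\ph(T)$. There are at most $1+\log_2T$ pieces with $t\le T$. Thus $v_T(K^1)$, $v_T(K^2)$ and $b_T(K^3)$ are $\lesssim L^2\ph(T)$, and Theorem~\ref{th formula} applies.

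\noindent\textit{Lower bounds.} In any piece $t$, take the first $n=\lfloor\min(\gamma_tk_t,\sqrt{T\rho_t})\rfloor$ inputs in lexicographic order, and let the $h_i$ be their coordinate vectors. Proposition~\ref{prop test} gives $b_T(K^0)\ge n/4$ and $v_T(K^3)\ge n/4$. Both quantities are also at least $1$, so by \eqref{eq piece} both are
\[
\gtrsim\min\big\{\ph(t)D(t),\ \ph(t)\sqrt{T/t}\big\}.
\]
The product $\ph(t)D(t)=\sup\{k\min(\ph(t),t\sigma_k/\ph(t)):t\sigma_k\ge\ph(t)\}$ is nondecreasing in $t$. So rounding the maximizer in \eqref{eq law} up to a power of two loses at most a factor $\sqrt2$, and both quantities are $\gtrsim\ph^\sigma(T)$. Finally $\Phi^0=\frac12(\Phi^1+\Phi^2)$, so $\F(K^0)\subset\F(\frac12(K^1+K^2))$ by \eqref{eq cancel}. Theorem~\ref{th formula} concludes. \epf

\bpf[ of Corollary~\ref{cor rates}] In (i) and (ii), $D(t)$ equals $d$ and $\infty$ respectively, and the claims follow from Hypothesis~\ref{hyp curve}.

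In (iii) we maximize $k\min(1,k^{-1/p}t^{1-2a})$ over $k\le t^{p(1-a)}$. Up to rounding, the maximum is at $k=t^{p(1-2a)}$ if $p\le1$, and at $k=t^{p(1-a)}$ if $p\ge1$. Hence $\ph(t)D(t)\asymp t^\beta$. This meets $t^a\sqrt{T/t}$ at $t=T^{1/(1-2a+2\beta)}$.

For (iv), $\ph^\sigma(T)\le\ph(T)\,\#\{k:\sigma_k\ge1/T\}$, which proves sufficiency. Conversely, suppose that $\sigma_k\ge k^{-q}$ for an integer $q$ and infinitely many $k$. Taking $\ph\equiv1$, $t=k^q$ and $T=k^{q+2}$ gives $\ph^\sigma(T)\ge k=T^{1/(q+2)}$. \epf

\bpf[ of Theorem~\ref{th frame}] Replacing $u_t$ by $U_{x_t}^*u_t$ shows that $s_T(K^U)=s_T(K)$. So $V_T(K+K^U)\le8s_T(K)\lesssim V_T(K^\flat)$, which proves the first claim.

For the second, treat in increasing order the horizons $T$ with $\lambda_T:=v_T(K^\flat)/3\ge1$. Nothing needs proving for the others, since $V_T\ge1$. There is a sequence $(x_t,u_t)_{t\le T}$ whose online leverages for $K^\flat$ at $\lambda_T$ sum to more than $\lambda_T$. This sum is continuous in the inputs, and $\x$ has no isolated points. So we can make the $x_t$ distinct from one another and from the finitely many inputs chosen for smaller horizons.

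Set $u(x_t)=u_t$ at all the chosen points, and let $u(x)$ be a fixed unit vector elsewhere. Put $U_x=2u(x)u(x)^*-I$. By \eqref{eq cancel}, $\F(\frac12(K+K^U))$ contains the unit ball of the kernel $K'$ with features
\[
\tfrac12(\Phi_x+U_x\Phi_x)=u(x)u(x)^*\Phi_x .
\]
On the chosen sequence $K'$ has the same leverages as $K^\flat$. Hence $v_T(K')\ge\lambda_T$, and Theorem~\ref{th formula} concludes. \epf

\section{Examples}\label{sect ex}

The largest gaps already occur in simple models of functional data. No gap between a sum and its components occurs when the components are separable.

\textbf{A background and a moving template.} Let $\y=L^2(\R/\mathbb Z)$ and $\x=[0,1]$, and let $S_x$ be translation by $x$. The kernel $K^1(x,x')=I$ models an unknown fixed curve. The kernel $K^2(x,x')=S_{x-x'}$ models an unknown curve shifted by the known amount $x$. For both, $A_t=(\lambda+t)I$, so $V_T(K^j)\lesssim L$. In contrast,
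\[
B_T\big(\tfrac12(K^1+K^2)\big)\asymp V_T\big(\tfrac12(K^1+K^2)\big)\asymp\sqrt T .
\]
To see this, use \eqref{eq cancel} with $\Phi_x=\frac12(I-S_x)$. Let $n=\lfloor\sqrt T\rfloor$, take distinct odd primes $p_1,\dots,p_n$, and put $\omega_i=\prod_{j\ne i}p_j$ and $h_i=\sqrt2\cos(2\pi\omega_i\,\cdot)$. Then $\|\Phi_xh_i\|=|\sin(\pi\omega_ix)|$. Let $z_i=a_i/p_i$, where $0<a_i<p_i$ and $a_i\omega_i\equiv(p_i-1)/2$ modulo $p_i$. Then $\Phi_{z_j}h_i=0$ for $j\ne i$, and $\|\Phi_{z_i}h_i\|^2\ge3/4$. Proposition~\ref{prop test} and Theorem~\ref{th formula} give the claim. The example uses arbitrarily high frequencies, as Corollary~\ref{cor rates}(i) says it must.

\textbf{Censored curves.} Let $\y=L^2[0,1]$ and $\x=[0,1]$, and let $\Phi_x$ be multiplication by the indicator of $[0,x]$. This models an unknown curve that is cut off at time $x$. The batch leverage of $x_t$ is at most $1/\#\{s:x_s\ge x_t\}$, so $B_T(K)\lesssim L$. Now apply Proposition~\ref{prop test} with $n=\lfloor\sqrt T\rfloor$, $z_i=i/n$, and $h_i$ the normalized indicator of $(\frac{i-1}n,\frac in]$. It gives $V_T(K)\asymp\sqrt T$. The excess error per example is thus $O(L/T)$ in the batch setting and of order $1/\sqrt T$ online.

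\textbf{Sums of separable kernels.} Let $K^j=k^jJ^j$, with $\|J^j\|=1$ and $k^j(x,x)\le1$. Up to scaling, the kernels in the experiments of \citet{audiffren13} are sums of this kind. By the spectral theorem for $J^j$, the kernels $k^jJ^j$ and $k^j$ have the same leverages. Also $\F(\sum_jK^j)\subset\F((\sum_jk^j)I)$. Propositions~\ref{prop online} and~\ref{prop scalar} give
\[
V_T\Big(\sum_jK^j\Big)\le4v_T\Big(\sum_jk^j\Big)\le8\sum_jv_T(k^j)\lesssim\sum_jV_T(K^j)
\]
in every output dimension. The price of combining kernels is therefore due to non-separable components.

\section{Conclusion}

We determined how far the error of a combination of operator-valued kernels can exceed that of its components, and how far the online error can exceed the batch error. Up to logarithms, both are given by the map $\ph\mapsto\ph^\sigma$ of \eqref{eq law}. The loss is polynomial in $T$ even under a trace bound, so a fast rate for multiple kernel learning cannot be inferred unchanged from fast rates for the candidates. Our results concern the best possible algorithm for the least squares loss, and we have not analysed the particular update rule of MONORMA. Two questions remain open: 1) the exact logarithmic factors in Theorems~\ref{th upper} and~\ref{th lower}, and 2) whether the upper bound can be attained at a cost per round that is linear in $t$.

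\begin{thebibliography}{99}

\bibitem[Alaoui and Mahoney(2015)]{alaoui15}
A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In \emph{NIPS}, 2015.

\bibitem[Audiffren and Kadri(2013)]{audiffren13}
J.~Audiffren and H.~Kadri. Online learning with multiple operator-valued kernels. arXiv:1311.0222, 2013.

\bibitem[Azoury and Warmuth(2001)]{azoury01}
K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Brakensiek and Guruswami(2025)]{brakensiek25}
J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In \emph{STOC}, 2025.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto07}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.

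\bibitem[Chowdhury and Gopalan(2021)]{chowdhury21}
S.~R. Chowdhury and A.~Gopalan. No-regret algorithms for multi-task Bayesian optimization. In \emph{AISTATS}, 2021. arXiv:2008.08885.

\bibitem[Evgeniou et~al.(2005)]{evgeniou05}
T.~Evgeniou, C.~A. Micchelli, and M.~Pontil. Learning multiple tasks with kernel methods. \emph{JMLR}, 6, 2005.

\bibitem[J\'ez\'equel et~al.(2019)]{jezequel19}
R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Efficient online learning with kernels for adversarial large scale problems. In \emph{NeurIPS}, 2019. arXiv:1902.09917.

\bibitem[Kadri et~al.(2012)]{kadri12}
H.~Kadri, A.~Rakotomamonjy, F.~Bach, and P.~Preux. Multiple operator-valued kernel learning. In \emph{NIPS}, 2012. arXiv:1203.1596.

\bibitem[Koren and Levy(2015)]{koren15}
T.~Koren and K.~Y. Levy. Fast rates for exp-concave empirical risk minimization. In \emph{NIPS}, 2015.

\bibitem[Krause and Ong(2011)]{krause11}
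A.~Krause and C.~S. Ong. Contextual Gaussian process bandit optimization. In \emph{NIPS}, 2011.

\bibitem[Li et~al.(2022)]{li22}
G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. In \emph{NeurIPS}, 2022.

\bibitem[Li et~al.(2024)]{li24}
Z.~Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{JMLR}, 25, 2024. arXiv:2312.07186.

\bibitem[Micchelli and Pontil(2005)]{micchelli05}
C.~A. Micchelli and M.~Pontil. On learning vector-valued functions. \emph{Neural Computation}, 17, 2005.

\bibitem[Raman et~al.(2024)]{raman24}
V.~Raman, U.~Subedi, and A.~Tewari. Online infinite-dimensional regression: learning linear operators. In \emph{ALT}, 2024. arXiv:2309.06548.

\bibitem[Vovk(2001)]{vovk01}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

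\bibitem[Wang and Jones(2026)]{wang26}
W.~Wang and C.~N. Jones. Bayesian optimization with structured measurements: a vector-valued RKHS framework. arXiv:2605.09775, 2026.

\bibitem[Zhdanov and Kalnishkan(2013)]{zhdanov13}
F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 473, 2013.

\end{thebibliography}

\end{document}
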